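\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathcal Q}
\newcommand{\HH}[1]{\ensuremath{(\mathcal H#1)}}

\title{Exact Convergence Rates and Finite Termination of Descent Algorithms via Polyak-\L ojasiewicz-Kurdyka Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence rates and finite termination of generic descent algorithms are usually read off the exponent in the Polyak-\L ojasiewicz-Kurdyka (PLK) inequality. We show that, once this inequality holds with some exponent, only its exponent on an explicit subset matters. This can turn an arbitrarily slow polynomial estimate into finite termination. For semialgebraic functions, and more generally for functions definable in polynomially bounded structures, we determine the exact rates without assuming that the iterates have an accumulation point. Each descent sequence with values bounded below terminates, converges at least linearly, converges at an exact polynomial rate, or escapes to infinity at an exact polynomial rate. The polynomial rates are indexed by a finite set, the PLK spectrum, and all of them occur. We obtain necessary and sufficient conditions for global convergence and for finite termination, together with the exact worst-case superlinear order for each such function.
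\end{abstract}

\section{Introduction, Main Notions, and Discussions}

This paper concerns the asymptotic behavior of generic descent algorithms for minimizing a proper lower semicontinuous (l.s.c.) function $\phi\colon\R^n\to\R\cup\{\infty\}$. Our goal is to find the convergence rates that such algorithms actually have on a given function. Let $\partial\phi$ be the limiting subdifferential, and put
\[
s(x):={\rm dist}\big(0,\partial\phi(x)\big),
\]
with $s(x)=\infty$ if $\partial\phi(x)=\emptyset$. A point is \emph{$M$-stationary} if $s$ vanishes there. Given $a,b>0$, consider the following properties of a sequence $\{x^k\}\subset{\rm dom}\,\phi$:
\begin{itemize}
\item[\HH1] \emph{Sufficient decrease}: $\phi(x^{k+1})+a\|x^{k+1}-x^k\|^2\le\phi(x^k)$.
\item[\HH2] \emph{Relative error}: $s(x^{k+1})\le b\|x^{k+1}-x^k\|$.
\item[\HH3] \emph{Modified relative error}: $s(x^{k})\le b\|x^{k+1}-x^k\|$.
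\item[\HH4] \emph{Continuity}: a subsequence of $(x^k,\phi(x^k))$ tends to $(\bar x,\phi(\bar x))$ for some $\bar x\in{\rm dom}\,\phi$.
\end{itemize}
We call $\{x^k\}$ a \emph{generic descent sequence} if there are $a,b>0$ such that each $k$ satisfies \HH1 and at least one of \HH2, \HH3. The sequence \emph{terminates} if it is eventually constant, and it has \emph{finite length} if $\sum_k\|x^{k+1}-x^k\|<\infty$.

The first two parts of the next definition are standard. The third is introduced here.

\begin{definition}[\bf PLK conditions]\label{def:plk}
Let $\bar x\in{\rm dom}\,\phi$ and $\psi:=\phi-\phi(\bar x)$. For $\eta>0$, let $U_\eta$ be the set of $x$ with $\|x-\bar x\|<\eta$ and $0<\psi(x)<\eta$.

{\bf(i)} The \emph{basic PLK condition} holds at $\bar x$ if $\varphi'(\psi(x))s(x)\ge1$ on some $U_\eta$ for a \emph{desingularizing function} $\varphi$. This means that $\varphi$ is continuous and concave on $[0,\eta)$, $\varphi(0)=0$, and $\varphi$ is $C^1$ with $\varphi'>0$ on $(0,\eta)$.

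{\bf(ii)} The \emph{PLK condition with exponent} $q\in[0,1)$ holds at $\bar x$ if $s(x)\ge\kappa\psi(x)^q$ on $U_\eta$ for some $\kappa,\eta>0$.

{\bf(iii)} The \emph{restricted PLK condition with exponent} $q\in[0,1)$ holds at $\bar x$ if for every $K>0$ there are $\kappa,\eta>0$ such that $s(x)\ge\kappa\psi(x)^q$ for those $x\in U_\eta$ that satisfy
\begin{equation}\label{restr}
\|x-\bar x\|\cdot\min\big\{\|x-\bar x\|,\,s(x)\big\}\le K\psi(x).
\end{equation}
\end{definition}

Attouch, Bolte and Svaiter \cite{ABS} proved finite length under \HH1, \HH2, \HH4 and the basic PLK condition. Our starting point is the paper by Bento, Mordukhovich, Mota and Nesterov \cite[Theorems~1--4]{BMMN}, which treats both \HH2 and \HH3. Under \HH4 and the PLK condition with exponent $q$, it gives the estimate $\|x^k-\bar x\|=O(k^{-(1-q)/(2q-1)})$ for $q>1/2$, linear convergence for $q=1/2$, and termination for $q=0$. For the lower exponents $0<q<1/2$, it gives termination under \HH3, and termination or superlinear convergence under \HH2.

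Estimates of this form originate in \cite{AB}. Their abstract version, including a termination result under \HH3, is due to Frankel, Garrigos and Peypouquet \cite{FGP}. Qian and Pan \cite{QP} obtained the Q-order $1/(2q)$ for lower exponents, and Li, Mordukhovich and Zhu \cite{LMZ} derived superlinear rates from generalized metric subregularity. Other recent works \cite{BMMS,QMLM,XLP} cover further algorithms. The rates in all these papers are upper bounds, and they rest on inequalities imposed on a whole neighborhood. We replace the PLK exponent by the following invariants.

\begin{definition}[\bf PLK spectrum and subregularity exponent]\label{def:spec}
Let $z\in\R^n$, $c\in\R$, and $\psi:=\phi-c$.

{\bf(i)} The \emph{PLK spectrum} $\Q(z,c)$ is the set of $q\in\R$ for which there are points $y^i$ with
\[
0<\psi(y^i)\to0,\qquad \|y^i-z\|=O\big(\psi(y^i)^{1-q}\big),\qquad s(y^i)=O\big(\psi(y^i)^{q}\big).
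\]
The union of these sets over all $(z,c)$ is denoted by $\Q(\phi)$.

{\bf(ii)} The \emph{subregularity exponent} $m(z,c)$ is the infimum of the numbers $m\ge0$ with the following property: for every $\lambda>0$ there are $\kappa,\eta>0$ such that
\begin{equation}\label{subreg}
s(x)\ge\kappa\|x-z\|^m\quad\text{whenever }\;0<\psi(x)<\eta\;\text{ and }\;\|x-z\|^2\le\lambda\psi(x).
\end{equation}
\end{definition}

Elements $q>1$ of the spectrum do not depend on $z$; they describe $\phi$ at infinity. If the PLK condition holds at $\bar x$ with exponent $q_0$, then the definitions give
\begin{equation}\label{compare}
\Q\big(\bar x,\phi(\bar x)\big)\cap(q_0,1)=\emptyset\quad\text{and}\quad m\big(\bar x,\phi(\bar x)\big)\le2q_0.
\end{equation}

The spectrum is modeled on the \emph{characteristic exponents} of Kurdyka, Mostowski and Parusi\'nski \cite{KMP}. We owe to them the idea that, along a gradient trajectory of an analytic function, the value is comparable to one of finitely many powers of the distance to the limit. Gradient trajectories at infinity were studied in \cite{DG,Gr}, and Choi and Hung \cite{CH} classified convergence rates of gradient flows. These works concern solutions of differential equations with smooth potentials. Here $\phi$ may be discontinuous, time is discrete, and nothing is assumed about the directions of the steps.

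The paper proceeds as follows. Section~\ref{sec:restr} shows, for arbitrary l.s.c.\ functions, that the conclusions of \cite[Theorems~1--4]{BMMN} hold with the \emph{restricted} exponent. Section~\ref{sec:spec} describes the spectra of definable functions. Section~\ref{sec:exact} contains the main results: a \emph{classification} of generic descent sequences without \HH4, its \emph{converse}, and the resulting \emph{criteria} for global convergence and finite termination. Section~\ref{sec:ex} discusses particular algorithms and functions, and Section~\ref{sec:final} lists open questions.

We write $u\lesssim v$ if $u\le Cv$ for a constant $C$ and all large values of the running index, or all small values of the running parameter. The relation $u\asymp v$ means $u\lesssim v\lesssim u$. The constants may depend on $\phi$ and on the sequence.

\section{Convergence Rates under Restricted PLK Conditions}\label{sec:restr}

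For a generic descent sequence with $c:=\lim\phi(x^k)>-\infty$, we always use the notation
\[
\psi:=\phi-c,\qquad\psi_k:=\psi(x^k),\qquad s_k:=s(x^k),\qquad d_k:=\|x^{k+1}-x^k\|.
\]
By \HH1, the sequence is nonterminating if and only if $\psi_k>0$ for all $k$. In this case we put
\[
t_j:=2^{-j},\qquad k_j:=\min\{k\mid\psi_k\le t_j\},\qquad I_j:=\{k\mid k_j\le k<k_{j+1}\},\qquad L_j:=\sum_{k\in I_j}d_k.
\]
Thus $I_j$ is the finite, possibly empty, set of indices with $t_j/2<\psi_k\le t_j$.

We begin with three lemmas on such a nonterminating sequence. They adapt standard estimates from \cite{AB,ABS,FGP} to the case where \HH2 and \HH3 may alternate.

\begin{lemma}[\bf estimates between two levels]\label{lem:block}
Let $t,\sigma>0$, and suppose that $t/2<\psi_i\le t$ and $s_i\ge\sigma$ for $i=k,\ldots,p$. Then
\[
\sum_{i=k}^{p}d_i\le\frac{bt}{2a\sigma}+\sqrt{\frac ta}\qquad\text{and}\qquad p-k\le\frac{b^2t}{2a\sigma^2}.
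\]
\end{lemma}
\begin{proof}
For $k\le i<p$, either of \HH2, \HH3 gives $d_i\ge\sigma/b$, and hence $d_i\le(b/\sigma)d_i^2$. By \HH1, we have $\sum_{i=k}^{p-1}d_i^2\le t/(2a)$ and $d_p\le\sqrt{t/a}$. Both claims follow.
\end{proof}

\begin{lemma}[\bf capture of iterates]\label{lem:capture}
Let $\varphi$ be a desingularizing function on $[0,\eta)$, and let $\Phi(t):=(2b/a)\varphi(t)+4\sqrt{t/a}$. Suppose that $\psi_k<\eta$ and that $\varphi'(\psi(x))s(x)\ge1$ whenever $\|x-x^k\|\le\Phi(\psi_k)$ and $0<\psi(x)\le\psi_k$. Then $\sum_{i\ge k}d_i\le\Phi(\psi_k)$.
\end{lemma}
\begin{proof}
Assume that $x^k,\ldots,x^p$ lie within distance $\Phi(\psi_k)$ of $x^k$, which is true for $p=k$. Put $\tau_j:=2^{-j}\psi_k$. The indices $i\in[k,p]$ with $\tau_j/2<\psi_i\le\tau_j$ form an interval on which $s_i\ge1/\varphi'(\tau_j/2)$. By Lemma~\ref{lem:block} and concavity, the sum of $d_i$ over this interval is at most
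\[
\frac{b\tau_j}{2a}\varphi'(\tau_j/2)+\sqrt{\tau_j/a}\le\frac{2b}{a}\big[\varphi(\tau_j/2)-\varphi(\tau_j/4)\big]+\sqrt{\tau_j/a}.
\]
Summing over $j\ge0$ gives $\sum_{i=k}^pd_i\le\Phi(\psi_k)$. Hence $x^{p+1}$ lies in the same ball, and we conclude by induction.
\end{proof}

\begin{lemma}[\bf rates from inequalities along the sequence]\label{lem:rates}
{\bf(i)} Suppose that $s_k\gtrsim\psi_k^q$ with $q\ge0$. Then $q>0$. If $q<1/2$, then $\psi_{k+1}\lesssim\psi_k^{1/(2q)}$. If $q=1/2$, then $\psi_k\to0$ Q-linearly. If $q>1/2$, then $\psi_k\lesssim k^{-1/(2q-1)}$.

{\bf(ii)} Suppose that $s_k/\sqrt{\psi_k}\to\infty$. Then \HH3 fails for all large $k$. If in addition $r_k:=\|x^k-z\|\to0$ and $s_k\gtrsim r_k^m$ with $m\in[0,1)$, then $m>0$ and $r_{k+1}\lesssim r_k^{1/m}$.
\end{lemma}
\begin{proof}
For $q\le1/2$, assertion (i) follows from
\[
\psi_k-\psi_{k+1}\ge ab^{-2}\min\{s_k,s_{k+1}\}^2\gtrsim\psi_{k+1}^{2q}.
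\]
For $q>1/2$, Lemma~\ref{lem:block} gives $|I_j|\lesssim t_j^{1-2q}$, and summation yields $k_{j+1}\lesssim t_j^{1-2q}$. Thus $k\lesssim\psi_k^{1-2q}$ for $k\in I_j$, as claimed.

To verify (ii), note that \HH1 and \HH3 imply $s_k\le b\sqrt{\psi_k/a}$. Hence for all large $k$ condition \HH3 fails and \HH2 holds. Therefore $r_{k+1}^m\lesssim s_{k+1}\le b(r_k+r_{k+1})$. This is impossible for $m=0$. For $0<m<1$, we have $r_{k+1}=o(r_{k+1}^m)$, and so $r_{k+1}^m\lesssim r_k$.
\end{proof}

Now we can prove our first result. The choice $q=q_0$ is always allowed in it and recovers \cite[Theorems~1--4]{BMMN}. The improvement is that $q_0$ does not enter the rates.

\begin{theorem}[\bf convergence rates under the restricted PLK condition]\label{th:restr}
Let $\phi$ be proper and l.s.c., let $\{x^k\}$ be a generic descent sequence satisfying \HH4, and let the basic PLK condition hold at $\bar x$. Then $\{x^k\}$ has finite length and converges to $\bar x$, which is $M$-stationary.

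Suppose further that the PLK condition holds at $\bar x$ with some exponent $q_0<1$, and that the restricted PLK condition holds there with exponent $q\in[0,q_0]$. Put $r_k:=\|x^k-\bar x\|$.
\begin{itemize}
\item[\bf(i)] If $q=0$, then $\{x^k\}$ terminates.
\item[\bf(ii)] If $0<q<1/2$, then $\psi_{k+1}\lesssim\psi_k^{1/(2q)}$ and $r_{k+1}\lesssim r_k^{1/(2q)}$. The sequence terminates if \HH3 holds for infinitely many $k$.
\item[\bf(iii)] If $q=1/2$, then $\psi_k\to0$ Q-linearly and $r_k\lesssim\sqrt{\psi_k}$.
\item[\bf(iv)] If $q>1/2$, then $\psi_k\lesssim k^{-\frac1{2q-1}}$ and $r_k\lesssim k^{-\frac{1-q}{2q-1}}$.
\end{itemize}
\end{theorem}
\begin{proof}
By \HH4, we have $c=\phi(\bar x)$. All the claims are clear for a terminating sequence, so let $\psi_k>0$ for all $k$. Lemma~\ref{lem:capture} applies at a large index of the subsequence in \HH4. This gives finite length and $x^k\to\bar x$. Since $\min\{s_k,s_{k+1}\}\le bd_k\to0$ and $\phi(x^k)\to\phi(\bar x)$, we get $0\in\partial\phi(\bar x)$.

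Turning to the rates, put $\varepsilon:=\min\{1-q_0,1/2\}$ and $R_j:=\sum_{k\ge k_j}d_k>0$. Lemma~\ref{lem:capture} now applies at all large indices and gives $R_j\lesssim t_j^\varepsilon$. Set
\[
\delta:=1-2^{-\varepsilon/2},\qquad K:=\max\{b/(a\delta),\,128/a\},
\]
and take $\kappa$ from Definition~\ref{def:plk}(iii). Let $j$ be large and $k\in I_j$, so that $r_k\le R_j$. According to whether or not $x^k$ satisfies \eqref{restr}, we have
\begin{equation}\label{alt}
s_k\ge\kappa\psi_k^q\qquad\text{or}\qquad s_k>\frac{K\psi_k}{r_k}\ge\frac{Kt_j}{2R_j}.
\end{equation}
Apply Lemma~\ref{lem:block} with $\sigma=\min\{\kappa(t_j/2)^q,Kt_j/(2R_j)\}$. It yields $R_j-R_{j+1}\le Ct_j^{1-q}+\delta R_j+\sqrt{t_j/a}$, that is,
\[
R_j\le2^{\varepsilon/2}\Big(R_{j+1}+Ct_j^{1-q}+\sqrt{t_j/a}\Big).
\]
We iterate this inequality. Observe that $2^{p\varepsilon/2}R_{j+p}\to0$ as $p\to\infty$, that $1-q\ge\varepsilon$, and that $\sum_{i\ge0}2^{(i+1)/4-i/2}<7.5$. Hence
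\begin{equation}\label{tail}
R_j\le C't_j^{1-q}+7.5\sqrt{t_j/a}\quad\text{for all large }j.
\end{equation}

If $q\ge1/2$, then \eqref{tail} gives $r_k\lesssim\psi_k^{1-q}$, and so both alternatives in \eqref{alt} imply $s_k\gtrsim\psi_k^q$. Lemma~\ref{lem:rates}(i) then proves (iii) and (iv).

If $q<1/2$, then \eqref{tail} gives $r_k^2\le64t_j/a\le K\psi_k$ for large $j$ and $k\in I_j$. Thus $x^k$ satisfies \eqref{restr}, and $s_k\gtrsim\psi_k^q\gtrsim r_k^{2q}$. Assertions (i) and (ii) follow from Lemma~\ref{lem:rates} with $m=2q$.
\end{proof}

The gap between the two exponents can be as large as possible.

\begin{example}[\bf finite termination with PLK exponent close to one]\label{ex:term}
For an even integer $N\ge4$, let
\[
\phi(u,v):=\max\big\{v^N|u|,\;|u|-v^2\big\}.
\]
This function is nonnegative and vanishes exactly when $u=0$. Let $T$ be the set of points with $u\ne0$ and $|v|\le1/2$ at which the first term attains the maximum. Looking at the first components of the active gradients, we see that $s\ge2^{-N}$ on $\{u\ne0\}\setminus T$. On $T$ we have
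\[
0<|u|\le2v^2,\qquad\phi\le2v^{N+2},\qquad s\ge v^N.
\]
Hence the PLK condition holds at the origin with $q_0=N/(N+2)$, and the curve $u=v^2$ shows that no smaller exponent works. The rate supplied by \cite{BMMN,FGP} is therefore $O(k^{-2/(N-2)})$.

On $T$, however, the left-hand side of \eqref{restr} is at least $|v|^{N+1}\ge\phi/(2|v|)$. Thus \eqref{restr} fails on $T$ near the origin, and the restricted PLK condition holds with $q=0$. A nonterminating generic descent sequence would stay in $\{u\ne0\}$ and have $\liminf s_k=0$, so it would satisfy \HH4 at the origin. This contradicts Theorem~\ref{th:restr}(i). Consequently, \emph{every} generic descent sequence for $\phi$ terminates.
\end{example}

\section{PLK Spectra of Definable Functions}\label{sec:spec}

From now on, \emph{definable} means definable in a fixed polynomially bounded o-minimal structure on the real field. Semialgebraic and globally subanalytic functions are the main examples. We use the following known facts; see \cite[Section~4]{DM} for the first two.

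\begin{itemize}
\item[$(\mathcal D1)$] \emph{Choice and cell decomposition.} A definable family of nonempty sets has a definable selection. A definable set is a finite union of cells of a cylindrical decomposition. With respect to the last coordinate, each cell is the graph of a definable function or a band between two such functions, which may be infinite. For a definable real function $f(p,t)$ with $t\in\R$, there is $N$ such that the domain of each $f(p,\cdot)$ splits into at most $N$ points and open intervals, with $f(p,\cdot)$ monotone and $C^1$ on each interval.

\item[$(\mathcal D2)$] \emph{Uniform asymptotics.} For a definable $f\colon P\times(0,\infty)\to\R$, there is a finite set $E\subset\R$ such that, for each $p\in P$, either $f(p,t)=0$ for all small $t$, or $f(p,t)/t^\alpha$ has a finite nonzero limit as $t\downarrow0$ for some $\alpha\in E$.

\item[$(\mathcal D3)$] \emph{Chain rule.} If $\phi$ is l.s.c.\ and definable, then $\partial\phi$ has a definable graph. For a definable curve $\gamma$ in ${\rm dom}\,\phi$ and all but finitely many $t$, we have $(\phi\circ\gamma)'(t)=\langle v,\gamma'(t)\rangle$ for every $v\in\partial\phi(\gamma(t))$. This is the projection formula of \cite{BDLS}, applied on the intervals where $\gamma$ stays in one stratum.
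\end{itemize}

Throughout this section, $\phi$ is proper, l.s.c., and definable. Given $(z,c)$, put $\psi:=\phi-c$ and, for $t,\rho,K>0$,
\[
g(t,\rho):=\inf\big\{s(x)\;\big|\;\psi(x)=t,\ \|x-z\|\le\rho\big\},\qquad
B_K:=\big\{(t,\rho)\in(0,\infty)^2\;\big|\;\rho\,g(t,\rho)<Kt\big\}.
\]
We use the conventions $\inf\emptyset=\infty$, $1/\infty=0$, and $1/0=\infty$. The first lemma is a nonsmooth form of the talweg estimate of Kurdyka \cite{Ku} and of D'Acunto and Kurdyka \cite{DK}.

\begin{lemma}[\bf integral estimate on balls]\label{lem:talweg}
There is $\Lambda>0$ such that $\int_0^\infty dt/g(t,\rho)\le\Lambda\rho$ for all $\rho>0$.
\end{lemma}
\begin{proof}
For $\varepsilon>0$ and $g(t,\rho)<\infty$, select definably a point $x=x(t,\rho,\varepsilon)$ with $\psi(x)=t$, $\|x-z\|\le\rho$, and $s(x)\le g(t,\rho)+\varepsilon$. Fix $\rho$ and $\varepsilon$. By $(\mathcal D3)$, we have $1\le(g(t,\rho)+\varepsilon)\|\partial_tx\|$ for all but finitely many $t$ in the domain. By $(\mathcal D1)$, each coordinate of $x(\cdot,\rho,\varepsilon)$ has at most $N$ intervals of monotonicity, where $N$ does not depend on $(\rho,\varepsilon)$. Its variation on each of them is at most $2\rho$. Hence $\int_0^\infty dt/(g(t,\rho)+\varepsilon)\le2nN\rho$, and we let $\varepsilon\downarrow0$.
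\end{proof}

\begin{lemma}[\bf structure of the spectrum]\label{lem:spec}
The set $\Q(\phi)$ is finite and does not contain $1$. Moreover, the following hold for every $(z,c)$.
\begin{itemize}
\item[\bf(i)] For each $K>0$ there are $C,\eta>0$ such that every $(t,\rho)\in B_K$ with $t<\eta$ satisfies $C^{-1}t^{1-q}\le\rho\le Ct^{1-q}$ for some $q\in\Q(z,c)$.
\item[\bf(ii)] For each $q\in\Q(z,c)$ there are a vector $u\ne0$ and a $C^1$ curve $\gamma$, defined for small $t>0$, such that
\[
\psi(\gamma(t))=t,\qquad s(\gamma(t))\lesssim t^q,\qquad\|\gamma(t)-z\|\asymp t^{1-q},\qquad\gamma'(t)=t^{-q}\big(u+o(1)\big).
\]
\item[\bf(iii)] There are $q_0,\eta_0\in(0,1)$ and $\varepsilon>0$ such that $s(x)\ge\psi(x)^{q_0}$ whenever $0<\psi(x)<\eta_0$ and $\|x-z\|\le\psi(x)^{-\varepsilon}$.
\end{itemize}
\end{lemma}
\begin{proof}
The definition of $B_K$ and Lemma~\ref{lem:talweg} give
\begin{equation}\label{log}
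\int_{\{t\,\mid\,(t,\rho)\in B_K\}}\frac{dt}t\le K\Lambda\quad\text{for all }\rho>0.
\end{equation}
Take one cell decomposition of the definable set of all $(z,c,K,t,\rho)$ with $(t,\rho)\in B_K$, and then fix $(z,c,K)$. For small $\eta$, the set $B_K\cap\{t<\eta\}$ is a finite union of graphs $\rho=f(t)$ and bands $f_1(t)<\rho<f_2(t)$ over $(0,\eta)$, which we call pieces. By $(\mathcal D2)$, each of these functions is identically $0$, identically $\infty$, or $\asymp t^\alpha$, where $\alpha$ lies in a finite set independent of $(z,c,K)$. We assign the exponents $+\infty$ and $-\infty$ to the functions $0$ and $\infty$, respectively.

The exponents of a band satisfy $\alpha_1\ge\alpha_2$. Suppose that $\alpha_1>\alpha_2$, and pick two distinct nonzero numbers $\beta_1,\beta_2\in(\alpha_2,\alpha_1)$ of the same sign. Let $\rho\to0$ if they are positive, and let $\rho\to\infty$ otherwise. Eventually the band contains $(t,\rho)$ for all $t$ between $\rho^{1/\beta_1}$ and $\rho^{1/\beta_2}$. The integral in \eqref{log} is then at least $|1/\beta_1-1/\beta_2|\,|\log\rho|\to\infty$, a contradiction.

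Thus each piece has a finite exponent $\alpha$ such that $\rho\asymp t^\alpha$ on it. The piece contains the graph of a definable function $\rho(t)$. With $q:=1-\alpha$, definable choice gives a curve $\gamma$ such that
\begin{equation}\label{curve}
\psi(\gamma(t))=t,\qquad\|\gamma(t)-z\|\le\rho(t)\asymp t^{1-q},\qquad s(\gamma(t))<Kt/\rho(t)\asymp t^q.
\end{equation}
In particular, $q\in\Q(z,c)$, which proves (i).

Conversely, let $q\in\Q(z,c)$. Then there are $C>0$ and $\tau_i\downarrow0$ with $(\tau_i,C\tau_i^{1-q})\in B_{2C^2}$. Infinitely many of these points lie in one piece, whose exponent must be $1-q$. Hence $\Q(\phi)$ is finite, and every $q\in\Q(z,c)$ has a definable curve satisfying \eqref{curve}. For $q=1$, this would give $g(t,\rho_0)\lesssim t$ for some constant $\rho_0$, contrary to Lemma~\ref{lem:talweg}. So $1\notin\Q(\phi)$.

To prove (ii), note that $\gamma$ is $C^1$ for small $t$ and that $\|\gamma'(t)\|\gtrsim t^{-q}$ by $(\mathcal D3)$. Applying $(\mathcal D2)$ to the coordinates of $\gamma'$, we get $\gamma'(t)=t^{-p}(u+o(1))$ with $u\ne0$ and $p\ge q$. If $p>1$, then integration gives $\|\gamma(t)-z\|\asymp t^{1-p}$. If $p\le1$, then $q<1$ and so $\gamma(t)\to z$. This forces $p<1$, and integration from $0$ gives the same relation. Comparing it with \eqref{curve} shows that $p=q$.

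It remains to prove (iii). By Lemma~\ref{lem:talweg} and $(\mathcal D2)$, for each $\rho$ we have $\min\{1,g(t,\rho)\}\asymp t^{p(\rho)}$, where $p(\rho)<1$ takes finitely many values. Choose a rational $q_0\in(0,1)$ larger than all of them. The function
\[
\theta(\rho):=\sup\big\{\tau\in(0,1]\;\big|\;g(t,\rho)\ge t^{q_0}\text{ for all }t\in(0,\tau)\big\}
\]
is positive and definable. By $(\mathcal D2)$, there is $N>0$ with $\theta(\rho)>\rho^{-N}$ for all large $\rho$. Taking $\rho=t^{-1/N}$ for small $t$ gives (iii) with $\varepsilon=1/N$.
\end{proof}

\begin{lemma}[\bf attainment of the subregularity exponent]\label{lem:m}
Suppose that $1/2\notin\Q(z,c)$, and put $m:=m(z,c)$. Then $m<1$, and $m$ itself has the property in Definition~{\rm\ref{def:spec}(ii)}. If $m>0$, then there are $l\in(0,2]$ and points $y(\rho)$, defined for small $\rho>0$, such that
\[
\|y(\rho)-z\|=\rho,\qquad s(y(\rho))\lesssim\rho^m,\qquad\psi(y(\rho))\asymp\rho^l.
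\]
\end{lemma}
\begin{proof}
Take $q_0,\eta_0$ from Lemma~\ref{lem:spec}(iii), and define
\[
h_\lambda(\rho):=\min\Big\{1,\ \inf\big\{s(x)\;\big|\;\|x-z\|=\rho,\ \rho^2/\lambda\le\psi(x)<\eta_0\big\}\Big\}.
\]
For $\rho\le1$, we have $h_\lambda(\rho)\ge\min\{1,(\rho^2/\lambda)^{q_0}\}>0$. By $(\mathcal D2)$, $h_\lambda(\rho)\asymp\rho^{m_\lambda}$, where $m_\lambda\ge0$ takes finitely many values. Let $m'$ be the largest one. For small $\eta$, the points in \eqref{subreg} are close to $z$ and different from $z$. Hence $m'$ has the property in Definition~\ref{def:spec}(ii), and we are done if $m'=0$.

Let $m'=m_\lambda>0$. For small $\rho$, select definably a point $y(\rho)$ that is feasible in the infimum above and satisfies $s(y(\rho))\le2h_\lambda(\rho)$. Then
\[
\rho^2/\lambda\le\psi(y(\rho))\le s(y(\rho))^{1/q_0}\to0,
\]
and so $\psi(y(\rho))\asymp\rho^l$ for some $l\in(0,2]$. These points violate \eqref{subreg} for every exponent smaller than $m'$, whence $m=m'$. If $m\ge1$, they would also show that $1/2\in\Q(z,c)$.
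\end{proof}

\section{Exact Convergence Rates of Generic Algorithms}\label{sec:exact}

In this section, $\phi$ is proper, l.s.c., and definable, and \HH4 is \emph{not} assumed. Consider a nonterminating generic descent sequence with $c>-\infty$. Given $z\in\R^n$, put
\[
r_k:=\|x^k-z\|,\qquad\rho_j:=r_{k_j},\qquad A:=\big\{1-q\;\big|\;q\in\Q(z,c),\ q>1/2\big\}.
\]
The set $A$ is a finite subset of $(-\infty,1/2)\setminus\{0\}$. The next lemma says that, away from finitely many scales, halving the value gap barely changes the distance to $z$.

\begin{lemma}[\bf slow motion at regular radii]\label{lem:slow}
For each $\delta\in(0,1)$ there are $K,C>0$ and $j_0$ with the following property. Call a number $\rho$ \emph{$j$-regular} if
\[
\rho>Ct_j^{1/2}\qquad\text{and}\qquad\rho\notin\big[C^{-1}t_j^\alpha,\,Ct_j^\alpha\big]\ \text{ for all }\alpha\in A.
\]
If $j\ge j_0$, $\rho$ is $j$-regular, and $r_k\le\rho$ for some $k\in[k_j,k_{j+1}]$, then
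\[
L_j\le\delta\rho\qquad\text{and}\qquad s_i\ge\frac{Kt_j}{4\rho}\ \text{ for all }i\in I_j.
\]
\end{lemma}
\begin{proof}
Put $K:=(2b/a+3/\sqrt a)/\delta$. Note that $t^{1-q}\le t^{1/2}$ for $q\le1/2$ and $t\le1$. By Lemma~\ref{lem:spec}(i), we can therefore choose $C\ge K$ and $j_0$ so that $(t,2\rho)\notin B_K$ whenever $j\ge j_0$, $\rho$ is $j$-regular, and $t_j/2<t\le t_j$. For such $j,\rho$ and all $i\in I_j$, we then have
\begin{equation}\label{two}
d_i\le\sqrt{\frac{t_j}a}\le\frac{\rho}{K\sqrt a},\qquad\text{and}\qquad s_i\ge\frac{Kt_j}{4\rho}\ \text{ if }\ r_i\le2\rho.
\end{equation}
We may assume that $I_j\ne\emptyset$. The index $k':=\min\{k,k_{j+1}-1\}$ belongs to $I_j$ and satisfies $r_{k'}\le\rho+\rho/(K\sqrt a)\le2\rho$. Let $[p,p']$ be the largest interval in $I_j$ that contains $k'$ and on which $r_i\le2\rho$. Lemma~\ref{lem:block} and \eqref{two} give
\[
\sum_{i=p}^{p'}d_i\le\Big(\frac{2b}a+\frac1{\sqrt a}\Big)\frac\rho K\le\delta\rho.
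\]
Consequently $r_{p'+1}$, and also $r_{p-1}$ if $p>k_j$, is at most $\rho+(2b/a+3/\sqrt a)\rho/K\le2\rho$. By maximality, $[p,p']$ is all of $I_j$, and both claims follow.
\end{proof}

We are ready for the main theorem.

\begin{theorem}[\bf classification of generic descent sequences]\label{th:main}
Let $\phi$ be proper, l.s.c., and definable. Let $\{x^k\}$ be a nonterminating generic descent sequence with $c:=\lim\phi(x^k)>-\infty$. Then exactly one of the following alternatives holds.
\begin{itemize}
\item[\bf(i)] The sequence has finite length and a limit $\bar x$, the values tend to $c$ Q-linearly, and $\|x^k-\bar x\|^2\lesssim\phi(x^k)-c$. If moreover $1/2\notin\Q(\bar x,c)$, then \HH3 fails for all large $k$, the number $m:=m(\bar x,c)$ lies in $(0,1)$, and
\[
\|x^{k+1}-\bar x\|\lesssim\|x^k-\bar x\|^{1/m}.
\]
\item[\bf(ii)] The sequence has finite length and a limit $\bar x$, and for some $q\in\Q(\bar x,c)\cap(1/2,1)$ we have
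\[
\phi(x^k)-c\asymp k^{-\frac1{2q-1}},\qquad\|x^k-\bar x\|\asymp k^{-\frac{1-q}{2q-1}}.
\]
\item[\bf(iii)] For some $q\in\Q(0,c)\cap(1,\infty)$ we have
\[
\phi(x^k)-c\asymp k^{-\frac1{2q-1}},\qquad\|x^k\|\asymp k^{\frac{q-1}{2q-1}}.
\]
\end{itemize}
In cases {\rm(ii)} and {\rm(iii)}, $\min_{k\le i\le2k}s(x^i)\asymp k^{-q/(2q-1)}$. In cases {\rm(i)} and {\rm(ii)}, the limit is $M$-stationary provided that $\phi(\bar x)=c$.
\end{theorem}
\begin{proof}
The alternatives clearly exclude each other, and stationarity follows as in Theorem~\ref{th:restr}. We split the rest of the proof into five steps.

\smallskip\noindent\emph{Step 1: convergence or escape.} Take $q_0,\eta_0,\varepsilon$ from Lemma~\ref{lem:spec}(iii) for the pair $(0,c)$, and let $\varphi(t):=t^{1-q_0}/(1-q_0)$. Suppose first that $\|x^k\|\le\psi_k^{-\varepsilon}/2$ for infinitely many $k$. For a large such $k$, we have $\Phi(\psi_k)\le\psi_k^{-\varepsilon}/2$. The points $x$ considered in Lemma~\ref{lem:capture} then satisfy $\|x\|\le\psi_k^{-\varepsilon}\le\psi(x)^{-\varepsilon}$, and so that lemma applies. Hence the sequence has finite length and a limit $\bar x$. Since it is bounded, the same argument works for all large $k$ and gives $\|x^k-\bar x\|\le\Phi(\psi_k)$. In this case we put $z:=\bar x$. Note that $x^k\ne\bar x$, because $\phi(\bar x)\le c<\phi(x^k)$.

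Otherwise, $\|x^k\|>\psi_k^{-\varepsilon}/2$ for all large $k$, and we put $z:=0$. Since $\psi_{k_j}\le t_j$, the two cases give, respectively,
\begin{equation}\label{dich}
0<\rho_j\lesssim t_j^{\min\{1-q_0,\,1/2\}}\qquad\text{or}\qquad\rho_j\gtrsim t_j^{-\varepsilon}.
\end{equation}

\smallskip\noindent\emph{Step 2: each scale is crossed in one direction only.} Fix $\alpha\in A\cup\{1/2\}$ and put $u_j:=\rho_j/t_j^\alpha$. We claim that $u_j$ is bounded or tends to $\infty$. If $\alpha\in A$, we also claim that $u_j$ is eventually bounded away from $0$ or tends to $0$.

Apply Lemma~\ref{lem:slow} with $\delta$ such that $1+\delta\le2^{|\alpha|}$. Let $\lambda>0$ be any sufficiently large number or, if $\alpha\in A$, any sufficiently small one. Then $\lambda t_j^\alpha$ and $\lambda t_{j+1}^\alpha$ are $j$-regular for all large $j$. Recall that $|\rho_{j+1}-\rho_j|\le L_j$. For large $j$ we obtain
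\begin{align*}
u_{j+1}\le\lambda&\ \Longrightarrow\ \rho_j\le(1+\delta)\lambda t_{j+1}^\alpha\le\lambda t_j^\alpha&&\text{if }\alpha>0,\\
u_j\le\lambda&\ \Longrightarrow\ \rho_{j+1}\le(1+\delta)\lambda t_j^\alpha\le\lambda t_{j+1}^\alpha&&\text{if }\alpha<0.
\end{align*}
In both cases, the inequality $u_j\le\lambda$ either holds for all large $j$ or fails for all large $j$. Varying $\lambda$ proves the two claims.

\smallskip\noindent\emph{Step 3: selection of a scale.} We show that
\begin{equation}\label{scale}
\rho_j\lesssim t_j^{1/2}\qquad\text{or}\qquad\rho_j\asymp t_j^\alpha\ \text{ for some }\alpha\in A.
\end{equation}
Suppose not. By Step~2, $\rho_j/t_j^{1/2}\to\infty$, and for each $\alpha\in A$ the ratio $\rho_j/t_j^\alpha$ tends to $0$ or to $\infty$. Whatever $\delta$ is chosen in Lemma~\ref{lem:slow}, the number $\rho_j$ is then $j$-regular for large $j$, and so $|\rho_{j+1}-\rho_j|\le\delta\rho_j$. Thus $\rho_{j+1}/\rho_j\to1$ and $j^{-1}\log\rho_j\to0$, which contradicts \eqref{dich}.

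Let $\alpha:=1/2$ in the first case of \eqref{scale}, and put $q:=1-\alpha$ in both cases. Use Lemma~\ref{lem:slow} with $\delta=1/2$ and $\rho=\lambda t_j^\alpha$, where $\lambda$ is so large that $\rho$ is $j$-regular and $\rho_j\le\rho$ for all large $j$. For $k\in I_j$ we get $r_k\le2\rho$ and $s_k\ge Kt_j/(4\rho)$. Therefore
\begin{equation}\label{along}
r_k\lesssim\psi_k^{1-q}\qquad\text{and}\qquad s_k\gtrsim\psi_k^q.
\end{equation}

\smallskip\noindent\emph{Step 4: the case $q=1/2$.} Here $r_k\to0$, so the first case of Step~1 occurs. The first sentence of (i) follows from \eqref{along} and Lemma~\ref{lem:rates}(i). Suppose that $1/2\notin\Q(\bar x,c)$. Since $r_k\lesssim\sqrt{\psi_k}$, the definition of the spectrum forces $s_k/\sqrt{\psi_k}\to\infty$. Lemma~\ref{lem:m} gives $m<1$ and $s_k\gtrsim r_k^m$. Now Lemma~\ref{lem:rates}(ii) completes the proof of (i).

\smallskip\noindent\emph{Step 5: the case $q>1/2$.} Here $\rho_j\asymp t_j^\alpha$ with $\alpha\ne0$. The first case of Step~1 occurs if $q<1$, and the second one if $q>1$. Keep $\delta=1/2$, and take $\lambda>0$ so small that $\rho=\lambda t_j^\alpha$ is $j$-regular and $2\rho<\rho_j$ for all large $j$. If $r_k\le\rho$ for some $k\in I_j$, then Lemma~\ref{lem:slow} gives $\rho_j\le r_k+L_j<2\rho$, a contradiction. Together with \eqref{along}, this proves
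\begin{equation}\label{horn}
r_k\asymp\psi_k^{1-q}.
\end{equation}

The upper bound $\psi_k\lesssim k^{-1/(2q-1)}$ follows from \eqref{along} and Lemma~\ref{lem:rates}(i). For the lower bound, use $\alpha\ne0$ to fix an integer $p$ with $|\rho_j-\rho_{j-p}|\gtrsim t_j^\alpha$. The Cauchy-Schwarz inequality and \HH1 yield
\[
t_j^{2\alpha}\lesssim\Big(\sum_{i=k_{j-p}}^{k_j-1}d_i\Big)^2\le k_j\sum_{i\ge k_{j-p}}d_i^2\le\frac{2^pk_jt_j}{a}.
\]
For $k\in I_j$ we get $k\ge k_j\gtrsim t_j^{1-2q}\asymp\psi_k^{1-2q}$. Hence $\psi_k\asymp k^{-1/(2q-1)}$, and \eqref{horn} gives the rates of the iterates in (ii) and (iii).

Finally, \eqref{along} gives $s_i\gtrsim k^{-q/(2q-1)}$ for $k\le i\le2k$. By \HH1, some $i\in[k,2k-1]$ satisfies $d_i^2\le\psi_k/(ak)$. For this index, $\min\{s_i,s_{i+1}\}\le bd_i\lesssim k^{-q/(2q-1)}$.
\end{proof}

The next theorem shows that the exponents in Theorem~\ref{th:main} are optimal for each individual function.

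\begin{theorem}[\bf attainment of the rates]\label{th:conv}
Let $\phi$ be proper, l.s.c., and definable, and let $(z,c)\in\R^n\times\R$.
\begin{itemize}
\item[\bf(i)] For each $q\in\Q(z,c)$ with $q\ge1/2$, there is a sequence that satisfies all three conditions \HH1, \HH2, \HH3 for some $a,b>0$, and for which $\|x^k-z\|\asymp(\phi(x^k)-c)^{1-q}$ and
\[
\phi(x^k)-c\asymp k^{-\frac1{2q-1}}\ \text{ if }q>1/2,\qquad\phi(x^k)-c\asymp2^{-k}\ \text{ if }q=1/2.
\]
\item[\bf(ii)] If $1/2\notin\Q(z,c)$ and $m:=m(z,c)>0$, then there is a nonterminating sequence that satisfies \HH1 and \HH2 for some $a,b>0$, and for which $(x^k,\phi(x^k))\to(z,c)$ and $\|x^{k+1}-z\|=\|x^k-z\|^{1/m}$.
\end{itemize}
\end{theorem}
\begin{proof}
For (i), take $\gamma$ from Lemma~\ref{lem:spec}(ii) and put $x^k:=\gamma(\tau_k)$ for large $k$. Here $\tau_k:=k^{-1/(2q-1)}$ if $q>1/2$, and $\tau_k:=2^{-k}$ if $q=1/2$. In both cases, $\tau_{k+1}\asymp\tau_k$ and $\tau_k-\tau_{k+1}\asymp\tau_k^{2q}$. Integrating $\gamma'(t)=t^{-q}(u+o(1))$ gives $d_k\asymp\tau_k^q$. Thus
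\[
\phi(x^k)-\phi(x^{k+1})\asymp d_k^2\qquad\text{and}\qquad s_k+s_{k+1}\lesssim d_k.
\]
It remains to discard finitely many terms and renumber.

For (ii), take $y(\cdot)$ from Lemma~\ref{lem:m}, and put $x^k:=y(\tau_k)$ with $\tau_{k+1}:=\tau_k^{1/m}$ and $\tau_0$ small. Since $m<1$ and $0<l\le2$, we have $\tau_{k+1}\le\tau_k/2$, $\psi_{k+1}\le\psi_k/2$, and $\psi_k\gtrsim\tau_k^2$. Hence $d_k\asymp\tau_k$, which gives $\psi_k-\psi_{k+1}\gtrsim d_k^2$ and $s_{k+1}\lesssim\tau_{k+1}^m=\tau_k\asymp d_k$.
\end{proof}

Combining the two theorems gives criteria in place of the sufficient conditions of \cite{BMMN}. In the statements below, the constants $a,b>0$ may depend on the sequence.

\begin{corollary}[\bf criteria for global convergence and finite termination]\label{cor}
Let $\phi$ be proper, l.s.c., definable, and bounded from below.
\begin{itemize}
\item[\bf(i)] Every generic descent sequence has finite length if and only if $\Q(\phi)\cap(1,\infty)=\emptyset$.
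\item[\bf(ii)] There is $\kappa>0$, depending only on $\phi$, such that $\phi(x^k)-\lim_i\phi(x^i)=O(k^{-\kappa})$ for every generic descent sequence, bounded or not.
\end{itemize}
Now fix $(\bar x,c)$, and consider the generic descent sequences with $(x^k,\phi(x^k))\to(\bar x,c)$.
\begin{itemize}
\item[\bf(iii)] All of them converge R-linearly if and only if $\Q(\bar x,c)\cap(1/2,1)=\emptyset$.
\item[\bf(iv)] All those satisfying \HH3 at every step terminate if and only if $\Q(\bar x,c)\cap[1/2,1)=\emptyset$.
\item[\bf(v)] All those satisfying \HH2 at every step terminate or converge Q-superlinearly if and only if $\Q(\bar x,c)\cap[1/2,1)=\emptyset$. In this case, all of them terminate if $m(\bar x,c)=0$, and otherwise their worst-case Q-order is exactly $1/m(\bar x,c)$.
\end{itemize}
\end{corollary}
\begin{proof}
Assertion (ii) follows from Theorem~\ref{th:main} and the finiteness of $\Q(\phi)$. In the other assertions, sufficiency and the bound on the order follow from Theorem~\ref{th:main}. If a condition on the spectrum fails, then Theorem~\ref{th:conv}(i) provides a sequence without the property in question. The order in (v) is attained by Theorem~\ref{th:conv}(ii).
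\end{proof}

\begin{remark}[\bf comparison with known results]
{\bf(i)} By \eqref{compare}, the rates of the iterates in Theorem~\ref{th:main} are never worse than those in \cite{BMMN,FGP,QP} for \HH1--\HH3. In addition, the sublinear estimates are two-sided for every sequence. In particular, a sequence that converges faster than every power of $1/k$ converges linearly.

{\bf(ii)} The alternative between convergence and $\|x^k\|\to\infty$ is known for PLK functions; see, e.g., \cite[Theorem~1]{QMLM} in the smooth case. To the best of our knowledge, the exact escape rates and the criterion in Corollary~\ref{cor}(i) are new.

{\bf(iii)} The sublinear and linear rates of Theorem~\ref{th:restr} are optimal for each definable function. Indeed, suppose that $\Q(\bar x,\phi(\bar x))\cap[1/2,1)$ is nonempty, with maximum $\bar q$. Let $x\in U_\eta$ satisfy \eqref{restr} with $\eta$ small, and put $t:=\psi(x)$, $r:=\|x-\bar x\|$. Then $r^2\le Kt$ or $(t,r)\in B_{2K}$, and so $r\lesssim t^{1-\bar q}$ by Lemma~\ref{lem:spec}(i). For a large constant $\lambda$, the number $\rho=\lambda t^{1-\bar q}$ exceeds $r$ and satisfies $(t,\rho)\notin B_{2K}$ by the same lemma. Hence $s(x)\gtrsim t^{\bar q}$. Thus the restricted PLK condition holds with exponent $\bar q$, and Theorem~\ref{th:conv}(i) attains the resulting rate.
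\end{remark}

\section{Specifications and Examples}\label{sec:ex}

\subsection{Particular Algorithms}

Theorem~\ref{th:main} applies to the proximal and forward-backward methods for which \HH1 and \HH2 are verified in \cite{ABS}. It also applies to bounded generic descent sequences of a real-analytic function. Indeed, adding the indicator of a large closed ball makes such a function globally subanalytic and does not change it near the iterates.

Apart from the claims on stationarity, the only properties of $\partial\phi$ used above are those in $(\mathcal D3)$. They are shared by the symmetric subdifferential $\partial\phi\cup(-\partial(-\phi))$ of a continuous definable function, and by the Clarke subdifferential ${\rm co}\,\partial\phi$ of a locally Lipschitz one. The rates and criteria therefore hold when $s$, $\Q$, and $m$ are defined through either construction. By the computation in \cite[Section~5.2]{BMMN}, this covers the boosted DC algorithm for a definable difference of two finite strongly convex functions, the first of which has a Lipschitz gradient.

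\subsection{Particular Cost Functions}

Our first example shows that the PLK exponent can misjudge the exponent of the rate by a factor exponential in the dimension, even for polynomials.

\begin{example}[\bf homogeneous polynomials]
Let $\phi$ be a homogeneous polynomial of degree $D\ge3$. Then every nonterminating generic descent sequence converging to the origin satisfies
\[
\|x^k\|\asymp k^{-1/(D-2)}.
\]
Indeed, case (i) of Theorem~\ref{th:main} is impossible because $\phi(x)\lesssim\|x\|^D$. Let $q\in\Q(0,0)$, take $\gamma$ from Lemma~\ref{lem:spec}(ii), and put $e:=\gamma/\|\gamma\|$. Since $\|\gamma\|\,s(\gamma)\lesssim\phi(\gamma)$, homogeneity gives $s(e)\lesssim\phi(e)$. By Lemma~\ref{lem:spec}(iii), $\phi(e)$ is bounded away from zero. Thus $t\asymp\|\gamma(t)\|^D$, and $q=1-1/D$.

Now let $D=2\nu$ and $n\ge3$, and consider the classical chain construction (cf.\ \cite{JKS})
\[
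\phi(x)=x_1^{2\nu}+\sum_{i=2}^{n-1}\big(x_{i-1}x_n^{\nu-1}-x_i^\nu\big)^2,
\]
whose zero set is the $x_n$-axis. Fix a small $x_n\ne0$, let $x_{n-1}=\tau\downarrow0$, and choose the other coordinates so that the squares in the sum vanish. Then $\phi\asymp\tau^{2\nu^{n-1}}$, while the distance to the zero set is at least $\tau$. The PLK condition at the origin with exponent $q_0$ bounds this distance by a multiple of $\phi^{1-q_0}$, as one sees by following the gradient flow. Hence $1-q_0\le1/(2\nu^{n-1})$. The estimate in \cite{BMMN,FGP} is thus no better than $O(k^{-1/(2\nu^{n-1}-2)})$, whereas the true rate is $k^{-1/(2\nu-2)}$.
\end{example}

\begin{example}[\bf the PLK exponent does not determine the superlinear order]
Let $1<p<2$. The functions $u\mapsto|u|^p$ on $\R$ and $(u,v)\mapsto|u|^p$ on $\R^2$ have the same least PLK exponent $q_0=(p-1)/p<1/2$ at the origin. For the first function, $m(0,0)=p-1$. The exact worst-case order is then $1/(p-1)$, which exceeds $1/(2q_0)$. For the second one, \eqref{compare} and the curve $v=|u|^{p/2}$ give $m(0,0)=2q_0$, and so the order $1/(2q_0)$ of \cite{QP} is attained.
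\end{example}

\begin{example}[\bf exact rate of escape]
Let $\phi(u,v):=u^2+(uv-1)^2$, and denote by $\phi_u$ its partial derivative in $u$. A direct computation gives
\[
\phi=\frac{1+\phi_u^2/4}{1+v^2},\qquad u=\frac{v+\phi_u/2}{1+v^2}.
\]
If $\|x\|\to\infty$ and $s(x)\to0$, then $\phi(x)\asymp\|x\|^{-2}$. By Lemma~\ref{lem:spec}(ii), an element $q>1$ of the spectrum can occur only with $c=0$ and $q=3/2$. It does occur, since $s\asymp|v|^{-3}$ along the curve $\phi_u=0$. Thus unbounded generic descent sequences exist, and each of them satisfies $\|x^k\|\asymp k^{1/4}$ and $\phi(x^k)\asymp k^{-1/2}$.
\end{example}

\section{Conclusions}\label{sec:final}

For l.s.c.\ functions having some PLK exponent, the known rates of generic descent algorithms hold with the restricted exponent, which can be much smaller. For functions definable in polynomially bounded structures, the PLK spectrum and the subregularity exponent give the exact polynomial rates and the exact superlinear order. They also characterize global convergence and finite termination, with no boundedness assumption on the iterates.

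Two questions remain open. The sequences in Theorem~\ref{th:conv} belong to the generic class with suitable constants $a,b$, and we do not know which elements of the spectrum are reached by a prescribed algorithm. Our proofs also rely on power asymptotics, so a classification for o-minimal structures containing the exponential function would need a different scale of rates.

\end{document}
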